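# Eigenvalues in the spectral gaps of general information-plus-noise type matrices with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where $n/N\to c>0$, the nonrandom matrices $N^{-1/2}R_n$, $T_n$ and $T_n^{-1}$ have bounded norms, and $X_n$ has i.i.d. standardized entries. No commutativity is assumed. When the entries have a regularly varying tail of any index $\alpha>2$, we give a necessary and sufficient condition for the compact subintervals of a gap of the deterministic spectral distribution to contain no eigenvalues, with probability tending to one. The condition is that the small principal submatrices of two deterministic resolvents be definite with opposite signs, up to sufficiently few exceptions. The number of exceptions bounds the number of eigenvalues from both sides. Where an outlier requires at least $k$ large entries and $\alpha<2+2/k$, we also find a deterministic equivalent for the distribution of the outliers. For an explicit strong sinusoidal signal, the limit of the smallest eigenvalue is a step function of $\alpha$ with a jump at every point $2+2/k$. Thus Tikhomirov's finite-variance theorem on the smallest eigenvalue does not extend to noncentral matrices.

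**Keywords:** Information-plus-noise matrix, Spectral gap, Heavy tails, Exact separation, Stieltjes transform

## 1 Introduction

For a Hermitian matrix $B$ of order $n$, the empirical spectral distribution (ESD) $F^B(x)$ is the proportion of eigenvalues of $B$ not exceeding $x$. A weak limit $F$ of ESDs is a limiting spectral distribution (LSD). It is usually identified through its Stieltjes transform
$$m_F(z)=\int\frac{dF(\lambda)}{\lambda-z},\qquad z\in\mathbb C^+ .$$
An LSD ignores any $o(n)$ eigenvalues. It therefore does not say whether a gap in its support is a gap in the spectrum, which is what one needs in order to count signals or to bound a condition number.

We study this question for the general information-plus-noise type matrix
$$C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}. \tag{1.1}$$
Here $R_n$ is a nonrandom $n\times N$ signal, $T_n$ is the noise covariance, and $X_n$ has i.i.d. entries. Dozier and Silverstein [13] found the LSD when $T_n$ is scalar. Zhou, Bai and Hu [26] treated commuting $N^{-1}R_nR_n^*$ and $T_n$ whose paired eigenvalues have a limiting distribution $H(s,t)$. They showed that $m=m_F(z)$ solves
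$$m=\int\frac{dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)},\qquad g=\int\frac{t\,dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)}. \tag{1.2}$$
Their theorem requires only a finite variance. Without commutativity, (1.2) is replaced by the matrix equations of Hachem, Loubaton and Najim [15].

The corresponding results on gaps need more moments. Bai and Silverstein proved the absence of eigenvalues and exact separation for $R_n=0$ [4, 5]. Scalar $T_n$ was treated in [6, 12], commuting pairs in [3], and generally correlated noncentral models in [27]. All of these assume at least four moments. Local laws and edge universality for noncentral models are studied in [18].

With an infinite fourth moment, the two ends of the spectrum of $N^{-1}X_nX_n^*$ behave differently. The largest eigenvalue is unbounded [7], and for regularly varying tails it follows the largest entry [2]. In contrast, Tikhomirov [23] proved that the smallest eigenvalue converges to the left edge under a finite variance alone. Its fluctuations are studied in [9]. Recently Li, Lin, Liu, Xie and Zhao [20] found transitions at the tail indices $2+2/k$ for the extreme eigenvalues of sample correlation matrices of pure white noise. There they are caused by self-normalization and by $k$ large entries in one column.

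In this paper we determine which gaps of (1.1) survive regularly varying noise of index $\alpha>2$, for an arbitrary bounded signal and an arbitrary bounded and boundedly invertible covariance. Theorem 2.1 gives the criterion, with upper and lower bounds for the number of eigenvalues. Theorem 2.3 describes their distribution on the scales $n^{1-k(\alpha/2-1)+o(1)}$, when these diverge and fewer than $k$ large entries cannot create an outlier. Theorem 2.5 gives a sufficient condition for an empty gap under a finite variance alone. The answer is not determined by $H$: Section 4 gives two signals with the same $H$ and different limits of the smallest eigenvalue. All our results concern fixed compact subintervals of a gap, and we do not treat fluctuations at its edges.

Several ideas in the proof come from earlier work. Large entries are separated by resampling as in [9, 16, 20], and they are grouped into clusters in [20]. The light part is controlled by the inequality of Brailovskaya and van Handel [11], which builds on [8]; a related comparison for heavy tails appears in [17]. We combine it with a factorization of the kind used by Lehner [19] and an interpolation from [1]. Counting outliers of growing rank through a compressed resolvent also appears in [22]. Our key observation is that opposite definiteness makes the perturbation problem quasidefinite in the sense of [25]. The large entries then have no effect on the eigenvalue count, whatever their size. Conversely, every small violation of definiteness can be turned into an eigenvalue.

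Section 2 states the results and Section 3 proves them. Section 4 treats the example. The quoted lemmas are collected in the Appendix.

## 2 Main results

We usually omit the subscript $n$ from matrices. The basic assumptions are as follows.

- **Assumption (a):** $c_n=n/N\to c\in(0,\infty)$.
- **Assumption (b):** The entries $x_{ij}$ of $X$ are independent copies of a fixed real or complex variable $\xi$ with $\mathbf E\xi=0$ and $\mathbf E|\xi|^2=1$.
- **Assumption (c):** $R$ and $T$ are nonrandom, $T$ is positive definite, and $\|N^{-1/2}R\|$, $\|T\|$, $\|T^{-1}\|$ are bounded.

Put $A=N^{-1/2}T^{1/2}R$ and consider the system
$$
\begin{aligned}
Q&=\Big(\frac{AA^*}{1+c_ng}-z(I+\underline mT)\Big)^{-1},& g&=\frac1n\operatorname{tr}TQ,\\
V&=\Big(A^*(I+\underline mT)^{-1}A-z(1+c_ng)I\Big)^{-1},& \underline m&=\frac1N\operatorname{tr}V .
\end{aligned}\tag{2.1}
$$
By [15, Theorem 2.4 and Sections 3.2, 3.4], applied in an eigenbasis of $T$, it has a unique solution for which $Q(z)$ and $V(z)$ are Stieltjes transforms of nonnegative matrix-valued measures on $[0,\infty)$ of total mass $I$. Let $F_n$ be the distribution with Stieltjes transform $m=n^{-1}\operatorname{tr}Q$. In the commuting case, (2.1) is the finite-$n$ form of (1.2). We set
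$$U(z)=T^{1/2}Q(z)T^{1/2}.$$

- **Assumption (d):** $\mathcal O\subset(0,\infty)$ is a fixed open interval, disjoint from the support of $F_n$ for all large $n$.
- **Assumption (e):** $\mathbf P(|\xi|>t)$ is regularly varying at infinity with index $-\alpha$, where $\alpha>2$.

Under (e), put
$$p=p_N=N\,\mathbf P(|\xi|>\sqrt N)=N^{1-\alpha/2+o(1)} .$$

For a Hermitian matrix $B$, let $d_k(B)$ be the largest number of pairwise disjoint nonempty index sets $J$ with $|J|\le k$ for which the principal submatrix $B_{JJ}$ is not positive definite. For $x\in\mathcal O$ the matrices $U(x)$ and $V(x)$ are Hermitian, and we define
$$D_{n,k}(x)=\min_{\sigma=\pm1}\big\{d_k(\sigma U(x))+d_k(-\sigma V(x))\big\},\qquad \Theta_n(x)=\sum_{k\ge1}D_{n,k}(x)\,p^k. \tag{2.2}$$
Note that $D_{n,k}\le n+N$. Let $\mathcal N_n[a,b]$ be the number of eigenvalues of $C_n$ in $[a,b]$.

**Theorem 2.1.** *Assume (a)–(e), and let $a'<a<b<b'$ be points of $\mathcal O$.*

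*(i) We have $\mathcal N_n[a,b]=O_P\big(\Theta_n(a')+\Theta_n(b')\big)$. The same bound holds for $|nF^{C_n}(b)-\nu_n|$, where $\nu_n$ is a nonrandom integer that does not depend on the law of $\xi$. If $\mathcal O$ lies to the left of the support of $F_n$, then $\nu_n=0$.*

*(ii) Let $x\in(a,b)$. There is $\kappa>0$ such that, along any subsequence on which $\Theta_n(x)\to\infty$,*
$$\mathbf P\big(\mathcal N_n[a,b]\ge\kappa\,\Theta_n(x)\big)\to1 .$$
*Along any subsequence on which $\Theta_n(x)$ is bounded away from zero, $\liminf\mathbf P(\mathcal N_n[a,b]\ge1)>0$.*

*Consequently, $\mathbf P(\mathcal N_n[a,b]=0)\to1$ for every $[a,b]\subset\mathcal O$ if and only if $\Theta_n(x)\to0$ for every $x\in\mathcal O$.*

**Remark 2.2.** We have $Np^k\to\infty$ if $\alpha<2+2/k$, and $Np^k\to0$ if $\alpha>2+2/k$. So only submatrices of order at most $2/(\alpha-2)$ enter the criterion, and for $\alpha>4$ it always holds. Suppose that $D_{n,k-1}=0$ and $D_{n,k}\asymp N$ at each point of $\mathcal O$, with the convention $D_{n,0}=0$. Then $\mathcal N_n[a,b]$ has exact order $Np^k$ whenever this diverges.

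We next describe the distribution of these eigenvalues. For an $n\times N$ matrix $P$ write
$$\widehat P=\begin{pmatrix}0&P\\P^*&0\end{pmatrix}.$$
Let $\mathcal T=\operatorname{diag}(T^{1/2},I_N)$. With $g$ and $\underline m$ evaluated at $w^2$, set
$$M(w)=\begin{pmatrix}-w(I+\underline mT)&A\\A^*&-w(1+c_ng)I\end{pmatrix}^{-1},\qquad \Lambda(w)=\mathcal TM(w)\mathcal T. \tag{2.3}$$
The diagonal blocks of $\Lambda(w)$ are $wU(w^2)$ and $wV(w^2)$.

Let $n_+$ and $n_-$ count positive and negative eigenvalues. For a Hermitian $B$ of order $n+N$, define
$$\iota(P,B)=n_+\big(\widehat P+\widehat PB\widehat P\big)-\operatorname{rank}P .$$
If $e$ is a set of positions $(i,j)$, let $X_e$ agree with $N^{-1/2}X$ on $e$ and vanish elsewhere. Put
$$\Phi_{n,k}(x)=\sum_{|e|=k}\mathbf E\,\iota\big(X_e,\Lambda(\sqrt x)\big),\qquad x\in\mathcal O. \tag{2.4}$$
This function is nondecreasing. Each term involves $k$ copies of $\xi$ and a matrix of order at most $2k$.

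**Theorem 2.3.** *Assume (a)–(e). Let $[a,b]\subset\mathcal O$, and fix $k\ge1$ with $Np^k\to\infty$. If $k\ge2$, suppose that $D_{n,k-1}(a)=D_{n,k-1}(b)=0$ for all large $n$. Then, for every continuous $f$ with compact support in $(a,b)$,*
$$\frac1{Np^k}\Big(\operatorname{tr}f(C_n)-\int f\,d\Phi_{n,k}\Big)\to0\quad\text{in probability.}$$
*For $k=1$, one may replace $\Phi_{n,1}(x)$ by*
$$\frac pN\,x^{\alpha/2}\Big[\sum_i(U_{ii}(x))_+^{\alpha/2}\sum_j(V_{jj}(x))_+^{\alpha/2}-\sum_i(U_{ii}(x))_-^{\alpha/2}\sum_j(V_{jj}(x))_-^{\alpha/2}\Big], \tag{2.5}$$
*where $y_\pm=\max(\pm y,0)$.*

**Remark 2.4.** If $U$ and $V$ have constant diagonals, (2.5) equals $np\,\operatorname{sgn}(g)\,(xg\underline m)_+^{\alpha/2}$. The function $g$, which is auxiliary in (1.2), then governs the first correction to the LSD in every gap.

**Theorem 2.5.** *Assume only (a)–(d), and let $a'<a<b<b'$ be points of $\mathcal O$. Suppose that, for some $\varepsilon_0>0$ and all large $n$,*
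$$D_{n,\lfloor\varepsilon_0n\rfloor}(a')=D_{n,\lfloor\varepsilon_0n\rfloor}(b')=0 .$$
*Then almost surely, for all large $n$, $\mathcal N_n[a,b]=0$ and $nF^{C_n}(b)=\nu_n$.*

**Remark 2.6.** To the left of the support, $U(x)$ is positive definite. If also $R=0$, then $V(x)=-I/(x(1+c_ng))$ is negative definite. Hence, for $R=0$, almost surely
$$\liminf\lambda_{\min}(C_n)\ge\liminf\,\min\operatorname{supp}F_n .$$
For $T=I$ this is the lower bound in [23].

**Notation.** The letters $K$ and $\kappa$ denote large and small positive constants, independent of $n$, whose values may change. We write $\succeq$ for the positive semidefinite order, and "w.h.p." for "with probability tending to one". The coordinates of $\mathbb C^{n+N}$ are labelled by the row indices $i$ and the column indices $j$, regarded as disjoint sets. The set of indices of the nonzero rows and columns of $P$ is $S(P)$.

For an $n\times N$ matrix $Y$ and $w>0$, let $\nu(Y,w)$ be the number of eigenvalues of $YY^*$ smaller than $w^2$. Then
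$$\nu(Y,w)=n_-(\widehat Y-w)-N,\qquad |\nu(Y,w)-\nu(Y',w)|\le\operatorname{rank}(Y-Y'). \tag{2.6}$$

## 3 Proof of the main results

From now on $Y=A+N^{-1/2}T^{1/2}X$, so that $C_n=YY^*$.

### 3.1 Truncation and centralization

Fix $\gamma\in(0,1/2)$. Under (e), fix $\alpha'\in(2,\alpha)$ and take $\gamma$ so small that
$$(\tfrac12-\gamma)(\alpha'-1)>\tfrac12,\qquad(\tfrac12-\gamma)\alpha'>1. \tag{3.1}$$
Let $t_N=N^{1/2-\gamma}$ and $b_{ij}=\mathbf 1(|x_{ij}|>t_N)$. Put $u_{ij}=x_{ij}$ if $b_{ij}=0$. Otherwise draw $u_{ij}$ independently from the law of $\xi$ conditioned on $|\xi|\le t_N$. The array $(u_{ij})$ is i.i.d. and independent of $(b_{ij}x_{ij})$, and
$$x_{ij}=(u_{ij}-\mathbf Eu_{ij})+(b_{ij}x_{ij}-\mathbf Eb_{ij}x_{ij})-(b_{ij}u_{ij}-\mathbf Eb_{ij}u_{ij}).$$
The first and third terms are bounded by $2t_N$, and their variances tend to $1$ and $0$ respectively. Define
$$W_{ij}=\frac{u_{ij}-\mathbf Eu_{ij}}{(N\operatorname{Var}u_{ij})^{1/2}},\qquad Z_{ij}=\frac{b_{ij}x_{ij}-\mathbf Eb_{ij}x_{ij}}{\sqrt N}.$$
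Then $W$ and $Z$ are independent. By Lemma A.1, with probability $1-O(N^{-2})$,
$$\|W\|\le K,\qquad\|N^{-1/2}X-W-Z\|=o(1). \tag{3.2}$$
We write $Y_0=A+T^{1/2}W$ and $Y_P=Y_0+T^{1/2}P$.

Now assume (e) and fix $\varepsilon>0$. Call the entry at $(i,j)$ *large* if $|x_{ij}|>\varepsilon\sqrt N$. Let $P$ retain the large entries of $N^{-1/2}X$. For large $N$ it is independent of $W$. An entry is large with probability $O(p/N)$, so there are $O_P(Np)$ large entries.

By (3.1), the centering matrix in $Z$ has norm at most $K\sqrt N\,t_N^{1-\alpha'}=o(1)$. Also $N\mathbf P(b_{11}=1)\le N^{-\beta'}$ for some $\beta'>0$. A union bound shows that w.h.p. each row and column has at most $K_0$ positions with $b_{ij}=1$, where $K_0$ does not depend on $\varepsilon$. The Schur test then gives $\|Z-P\|\le K_0\varepsilon+o(1)$.

Hence, for any $\delta>0$ and all sufficiently small $\varepsilon$, w.h.p.
$$\nu(Y_P,w-\delta)\le\nu(Y,w)\le\nu(Y_P,w+\delta)\qquad\text{for all }w>\delta. \tag{3.3}$$

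### 3.2 The light part of the noise

We first record the properties of $M$. Define the positive linear map
$$\eta_0(B)=\operatorname{diag}\big(N^{-1}\operatorname{tr}(B_{22})\,T,\ N^{-1}\operatorname{tr}(TB_{11})\,I_N\big).$$
For $w\in\mathbb C^+$, the numbers $wg(w^2)$ and $w\underline m(w^2)$ lie in $\mathbb C^+$. So $M(w)$ exists, has positive imaginary part, and satisfies $-\mathrm iyM(\mathrm iy)\to I$ as $y\to\infty$. It is therefore the Stieltjes transform of a nonnegative matrix-valued measure $\Omega$ of total mass $I$. Its diagonal blocks are $wQ(w^2)$ and $wV(w^2)$, so
$$M^{-1}=\widehat A-w-\eta_0(M). \tag{3.4}$$

Subtracting the traces of $(M^{-1}M)_{11}=I_n$ and $(MM^{-1})_{22}=I_N$ gives $\underline m=c_nm-(1-c_n)/z$. Thus $\operatorname{tr}\Omega$, and hence $\Omega$, vanishes on $\sqrt{\mathcal O}=\{w>0:w^2\in\mathcal O\}$.

On a compact subset of $\sqrt{\mathcal O}$, it follows that $M$ is Hermitian, $M'\succeq0$, and $M$ and $M'$ are bounded uniformly in $n$. By (3.4), $M^{-1}$ is bounded as well. Differentiating (3.4) gives
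$$M'=M^2+M\eta_0(M')M. \tag{3.5}$$
Therefore, on such a compact set,
$$M'\succeq M^2\succeq\kappa I,\qquad \|\Lambda\|\le K,\qquad\Lambda'\succeq\kappa I. \tag{3.6}$$

We define
$$\nu_n=n_-(M(w))-N,$$
which is constant on $\sqrt{\mathcal O}$. To the left of the support, $M_{11}\succ0$ and $(M^{-1})_{22}\prec0$. So $n_+(M)\ge n$ and $n_-(M)\ge N$, and $\nu_n=0$.

**Lemma 3.1.** *Assume (a)–(d). Fix $w\in\sqrt{\mathcal O}$, $\delta>0$ and a sequence $\varepsilon_N\to0$. Uniformly over nonrandom index sets $S$ with $|S|\le\varepsilon_NN$, the following holds with probability $1-O(N^{-2})$. The matrix $\Gamma(w)=\mathcal T(\widehat Y_0-w)^{-1}\mathcal T$ exists, and*
$$\|\Gamma(w)\|\le K,\qquad\nu(Y_0,w)=\nu_n,\qquad\|(\Gamma(w)-\Lambda(w))_{SS}\|\le\delta .$$

*Proof.* Let $\mathcal W=\mathcal T\widehat W\mathcal T$ and $\eta(B)=\mathbf E\,\mathcal WB\mathcal W$. The diagonal blocks of $\eta(B)$ are those of $\eta_0(B)$. The off-diagonal blocks are controlled by the identity $\mathbf E\,WB_{21}W=(\mathbf EW_{11}^2)B_{21}^{\top}$. Hence
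$$\|\eta(B)-\eta_0(B)\|\le K\|B\|/N. \tag{3.7}$$

Realize the free model of $\mathcal W$ from Lemma A.1 on the full Fock space, as
$$\mathcal W_{\rm free}=L+L^*,\qquad L=\sum_rA_r\otimes\ell_r,\qquad \ell_r^*\ell_{r'}=\delta_{rr'}.$$
Identifying a matrix $B$ with $B\otimes1$, we have $L^*BL=\eta(B)$. By (3.5)–(3.7), for large $N$,
$$(LM)^*M'(LM)=M\eta(M')M\preceq(1-\kappa)M'.$$
Iteration gives $\|(LM)^r\|\le K(1-\kappa)^{r/2}$. Since $ML=M(LM)M^{-1}$, we get $\|(1+tML)^{-1}\|\le K$ for all $t\in[0,1]$.

Consider $\mathcal D_t=M^{-1}+t^2\eta_0(M)+t\mathcal W$. Then $\mathcal D_0=M^{-1}$ and $\mathcal D_1=\widehat Y_0-w$. By (3.7), its free model factorizes as
$$(\mathcal D_t)_{\rm free}=(1+tL^*M)\,M^{-1}\,(1+tML)+O(N^{-1}), \tag{3.8}$$
and so has a uniformly bounded inverse.

Apply Lemma A.1 on a sufficiently fine fixed grid of values of $t$, and use $\|\mathcal D_t-\mathcal D_{t'}\|\le K|t-t'|$. With probability $1-O(N^{-2})$, all the $\mathcal D_t$ have inverses of norm at most $K$. Their inertia is then constant in $t$. This proves the first two assertions.

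Let $\mathcal V$ consist of the columns of $\mathcal T$ indexed by $S$. The matrix $M\mathcal V\mathcal V^*M$ has bounded norm and rank at most $|S|$. Thus
$$\|\mathcal V^*ML\|^2=\|\eta(M\mathcal V\mathcal V^*M)\|\le K(|S|+1)/N\to0 .$$
By (3.8), $(1+ML)(\mathcal D_1)_{\rm free}^{-1}(1+L^*M)=M+O(N^{-1})$. Multiplying by $\mathcal V^*$ and $\mathcal V$ gives
$$\|\mathcal V^*(\mathcal D_1)_{\rm free}^{-1}\mathcal V-\Lambda_{SS}\|\to0 .$$

Let $K_1$ be the bound for $\|\Gamma-\Lambda\|$ supplied by the first assertion. For real $y$ with $\delta\le|y|\le K_1$, consider
$$\mathcal Z_y=\begin{pmatrix}\mathcal D_1&\mathcal V\\\mathcal V^*&\Lambda_{SS}+y\end{pmatrix}.$$
The Schur complement in its free model is $y+o(1)$. So that model has an inverse bounded uniformly in $y$ and $n$. Lemma A.1 on a fixed grid of values of $y$ shows that, with probability $1-O(N^{-2})$, all these $\mathcal Z_y$ are invertible.

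The Schur complement of $\mathcal D_1$ in $\mathcal Z_y$ is $y-(\Gamma-\Lambda)_{SS}$. Hence $(\Gamma-\Lambda)_{SS}$ has no eigenvalue of modulus at least $\delta$. ∎

By conditioning, Lemma 3.1 also applies to a random set $S$ independent of $W$.

### 3.3 The large entries

The next lemma is deterministic. Part (ii) is the source of the sign condition.

**Lemma 3.2.** *Let $P$ be any $n\times N$ matrix, $S=S(P)$, and $B$ a Hermitian matrix of order $n+N$.*

*(i) $|\iota(P,B)|\le\operatorname{rank}P$, and $\iota(P,B)$ is a nondecreasing function of $B_{SS}$. If $P=\sum_lP_l$, the sets $S(P_l)$ are disjoint, and $B_{SS}$ is block diagonal with respect to them, then $\iota(P,B)=\sum_l\iota(P_l,B)$.*

*(ii) Let $\|B\|\le K$ and $P=P'+P''$. Suppose that, for a sign $\sigma$ and some $\delta>0$, the restriction of $\operatorname{diag}(\sigma B_{11},-\sigma B_{22})$ to $S(P')$ is at least $\delta I$. If $K(1+K/\delta)\|P''\|<1$, then $\iota(P,B)=0$.*

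*(iii) If $w>0$ and $\widehat Y_0-w$ is invertible, then $\nu(Y_P,w)=\nu(Y_0,w)+\iota(P,\Gamma(w))$.*

*Proof.* Part (i) is immediate from the definition.

For (ii), let $t\in[0,1]$ and suppose that $\phi+t\widehat PB\phi=0$. Write $\phi=\phi'+\phi''$, where $\phi'=-t\widehat{P'}B\phi$ and $\phi''=-t\widehat{P''}B\phi$. Then $\phi'$ is supported in $S(P')$, and $\|\phi''\|\le K\|P''\|\|\phi\|$.

Let $\mathcal J=\operatorname{diag}(I_n,-I_N)$. The matrix $\mathcal J\widehat{P'}$ is skew-Hermitian, so $\operatorname{Re}\,\phi^*B\mathcal J\phi'=0$. The Hermitian part of $B\mathcal J$ is $\operatorname{diag}(B_{11},-B_{22})$. Therefore
$$\delta\|\phi'\|^2\le|\operatorname{Re}\,\phi'^*B\mathcal J\phi'|=|\operatorname{Re}\,\phi''^*B\mathcal J\phi'|\le K\|\phi''\|\|\phi'\| .$$
It follows that $\|\phi\|\le K(1+K/\delta)\|P''\|\|\phi\|$, so $\phi=0$.

Thus the Hermitian matrices $\widehat P+t\widehat PB\widehat P=(I+t\widehat PB)\widehat P$ have constant rank, and hence constant inertia. At $t=0$ there are exactly $\operatorname{rank}P$ positive eigenvalues. This proves (ii).

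For (iii), the matrix
$$\begin{pmatrix}\widehat Y_0-w&\mathcal T\widehat P\\\widehat P\mathcal T&-\widehat P\end{pmatrix}$$
is congruent both to $\operatorname{diag}(\widehat Y_P-w,\,-\widehat P)$ and to $\operatorname{diag}(\widehat Y_0-w,\,-\widehat P-\widehat P\Gamma\widehat P)$. Count negative eigenvalues and use (2.6). ∎

From here through Section 3.5, we assume (e), $P$ is the matrix of large entries, and $S=S(P)$.

For a Hermitian $B$, let $\mathcal G_\tau(B)$ be the graph joining two distinct indices when the corresponding entry of $B$ exceeds $\tau$ in modulus. Its degrees are at most $\|B\|^2/\tau^2$. In a graph with degrees at most $\Delta$, each vertex lies in at most $K_r\Delta^{r-1}$ connected sets of size $r$.

**Lemma 3.3.** *There is an integer $k_0$, depending only on $\alpha$, with the following property. Let $B$ be nonrandom and Hermitian of order $n+N$, with $\|B\|\le K$. Fix $\delta>0$ and $0<\tau\le\delta/(4k_0)$. Then w.h.p. the components of $\mathcal G_\tau(B)$ restricted to $S$ have at most $k_0$ vertices, and*
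$$\Big\|B_{SS}-\bigoplus_JB_{JJ}\Big\|\le\delta$$
*for every partition of $S$ into sets $J$ that are unions of such components.*

*Proof.* Fix $0<\beta<\min(1,\alpha/2-1)$ and put $q=N^{-\beta}$. Let $S^+$ contain each index independently with probability $q$. Given their sizes, the row part and the column part of $S$ are independent and uniformly distributed. These sizes are $O_P(Np)=o_P(Nq)$. So we can couple the two sets in such a way that $S\subset S^+$ w.h.p.

Put $\tau_N=N^{-\beta/4}$ and $k_0=\lfloor2/\beta\rfloor$. The expected number of connected $r$-sets of $\mathcal G_{\tau_N}(B)$ inside $S^+$ is $O(N^{1-r\beta/2})$. This tends to zero for $r=k_0+1$, which proves the assertion about components.

Let $B^\circ$ retain the off-diagonal entries of $B$ of modulus at most $\tau_N$. The absolute row sums of $B-B^\circ$ are at most $K/\tau_N$, so $\|B^\circ\|\le K/\tau_N$. By Lemma A.2,
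$$\mathbf E\|B^\circ_{S^+S^+}\|\le K\big(\tau_N\log N+\sqrt{q\log N}+q/\tau_N\big)\to0 .$$
W.h.p. each row of $(B-B^\circ)_{SS}$ has at most $k_0$ nonzero entries. Deleting from $B_{SS}$ all off-diagonal entries of modulus at most $\tau$ therefore changes it by at most $k_0\tau+o_P(1)$ in norm, which is below $\delta/2$ w.h.p.

The resulting matrix is block diagonal for every partition in the statement. Taking the block diagonal part of a matrix does not increase its norm, and the result follows. ∎

Each argument below uses finitely many points $v\in\sqrt{\mathcal O}$. We let $\mathcal G$ be the union of the graphs $\mathcal G_\tau(\Lambda(v))$ over these points, with $\tau$ small and fixed. It has bounded degrees. Two positions are called *adjacent* if an index of one is equal, or adjacent in $\mathcal G$, to an index of the other.

Fix $w$ and $\delta>0$ with $w\pm\delta\in\sqrt{\mathcal O}$. Partition the large entries into groups $e$, with no adjacency between different groups, and write $S_e=S(X_e)$. For $\tau$ small, Lemmas 3.1 and 3.3 and (3.6) give, w.h.p. and for all such partitions,
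$$\bigoplus_e\Lambda(w-\delta)_{S_eS_e}\preceq\Gamma(w)_{SS}\preceq\bigoplus_e\Lambda(w+\delta)_{S_eS_e}.$$
By Lemma 3.2, we obtain
$$\sum_e\iota\big(X_e,\Lambda(w-\delta)\big)\le\nu(Y_P,w)-\nu_n\le\sum_e\iota\big(X_e,\Lambda(w+\delta)\big). \tag{3.9}$$

### 3.4 Completing the proof of Theorem 2.1

**The upper bound.** Write $\Theta=\Theta_n(a')+\Theta_n(b')$. By (3.3) and monotonicity in $w$, it suffices to show that
$$|\nu(Y_P,w)-\nu_n|=O_P(\Theta) \tag{3.10}$$
for each fixed $w\in(\sqrt{a'},\sqrt{b'})$ and each fixed $\varepsilon$.

Suppose first that $D_{n,1}(a')$ or $D_{n,1}(b')$ is at least $\frac12\min(n,N)$. Then $\Theta\ge\kappa Np$. Since $\operatorname{rank}P=O_P(Np)$, (3.10) follows from (2.6) and Lemma 3.1.

Otherwise, let $\sigma$ attain $D_{n,1}(a')$. Then $\sigma U_{ii}(a')>0$ for more than half of the $i$, and $\sigma V_{jj}(a')<0$ for more than half of the $j$. The same sign attains $D_{n,1}(b')$. Indeed, if the opposite sign did, some diagonal entry of $\Lambda$ would decrease from positive to negative, contrary to (3.6).

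At both points the opposite sign gives a value larger than $(n+N)/2$ in (2.2), for every $k$. Hence
$$d_k(\sigma U(x))+d_k(-\sigma V(x))\le2D_{n,k}(x),\qquad x\in\{a',b'\}. \tag{3.11}$$
Define
$$B=\begin{cases}\operatorname{diag}\big(\Lambda_{11}(\sqrt{a'}),-\Lambda_{22}(\sqrt{b'})\big),&\sigma=1,\\ \operatorname{diag}\big(-\Lambda_{11}(\sqrt{b'}),\Lambda_{22}(\sqrt{a'})\big),&\sigma=-1,\end{cases}$$
where $\Lambda_{11}$ and $\Lambda_{22}$ are the diagonal blocks. By (3.6), there is a fixed $\delta>0$ with
$$\operatorname{diag}\big(\sigma\Lambda_{11}(w),-\sigma\Lambda_{22}(w)\big)\succeq B+3\delta I. \tag{3.12}$$

Apply Lemma 3.3 to $B$ and $\delta$. Call a set $J$ *bad* if it is connected in $\mathcal G_\tau(B)$, $|J|\le k_0$, and $B_{JJ}$ is not positive definite. A bad set consists only of rows or only of columns. By independence, $\mathbf P(J\subset S)\le(Kp)^{|J|}$.

By (3.11), a maximal disjoint family of bad sets of size $k$ has at most $2D_{n,k}(a')+2D_{n,k}(b')$ members. Every bad set of that size meets one of them, and each index lies in boundedly many bad sets. So there are at most $K(D_{n,k}(a')+D_{n,k}(b'))$ bad sets of size $k$.

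Let $S_{\rm bad}$ be the union of the bad sets contained in $S$. We have shown that $\mathbf E|S_{\rm bad}|\le K\Theta$.

Put $S'=S\setminus S_{\rm bad}$. W.h.p., $S'$ is a union of components on each of which $B$ is positive definite, and Lemma 3.3 gives $B_{S'S'}\succeq-\delta I$. By (3.12) and Lemma 3.1, the restriction of $\operatorname{diag}(\sigma\Gamma_{11}(w),-\sigma\Gamma_{22}(w))$ to $S'$ is then at least $\delta I$.

Let $P'$ be $P$ with the rows and columns in $S_{\rm bad}$ set to zero. Lemma 3.2 (ii) and (iii) give $\nu(Y_{P'},w)=\nu_n$. Since $\operatorname{rank}(P-P')\le|S_{\rm bad}|$, (2.6) proves (3.10).

**The lower bound.** Work along a subsequence on which $\Theta_n(x)$ is bounded away from zero. Choose $k_1$ with $Np^{k_1+1}\to0$. After passing to a further subsequence, there is a fixed $k\le k_1$ such that $D=D_{n,k}(x)$ satisfies
$$Dp^k\ge\Theta_n(x)/(2k_1).$$

*Step 1: choice of the index sets.* Put $\theta_0=\min(n,N)/(2(n+N))$. Choose $\sigma$ so that $\sigma U_{ii}(x)\ge0$ for at least half of the rows.

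If $d_k(-\sigma V(x))\ge\theta_0D$, there are at least $\theta_0D$ disjoint column sets $J_l$ with $|J_l|\le k$ and $\lambda_{\max}(\sigma V(x)_{J_lJ_l})\ge0$.

Otherwise $d_k(\sigma U(x))\ge\theta_0D$ and $d_1(-\sigma V(x))<N/2$. This is the same situation with rows and columns exchanged and $\sigma$ replaced by $-\sigma$. The argument below is symmetric under this exchange, so we treat the first case.

Fix $\delta>0$ with $[\sqrt x-4\delta,\sqrt x+4\delta]\subset[\sqrt a,\sqrt b]$, and put $w=\sqrt x+\sigma\delta$. Call a row *good* if $\sigma U_{ii}(x)\ge0$. By (3.6), the numbers
$$h_i=\sigma\Lambda_{ii}(w)\quad(i\text{ good}),\qquad\mu_l=\lambda_{\max}\big(\sigma\Lambda(w)_{J_lJ_l}\big)$$
lie in $[\kappa\delta,K]$. Take $\varepsilon$ smaller than all the $(h_i\mu_l)^{-1/2}$ and small enough for (3.3). Let $\zeta>0$ be a small constant. We use the graph $\mathcal G$ for the points $w$ and $w\pm2\delta$, with $\tau\le\zeta$.

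*Step 2: occurrence of isolated groups.* Let $\mathcal E_l$ be the event that each column $j\in J_l$ has exactly one large entry, that this entry lies in a good row $i(j)$, and that $\theta_j=P_{i(j),j}$ satisfies
$$1<|\theta_j|\,(h_{i(j)}\mu_l)^{1/2}\le1+\zeta .$$
These events are independent. By Lemma A.4, $\mathbf P(\mathcal E_l)\ge(\kappa p)^{|J_l|}\ge\kappa' p^k$. Given $\mathcal E_l$, the rows $i(j)$ are independent, and each takes any given value with probability at most $K/N$.

Call $l$ *successful* if $\mathcal E_l$ occurs and the following two conditions hold.

1. The rows $i(j)$ are distinct, and none is adjacent in $\mathcal G$ to another of them or to $J_l$.
2. No other large entry is adjacent to the group $e_l=\{(i(j),j):j\in J_l\}$.

The degrees of $\mathcal G$ are bounded. So, given $\mathcal E_l$, the first condition fails with probability $O(1/N)$. The second involves $O(N)$ entries outside the columns $J_l$, and fails with probability $O(p)$.

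*Step 3: each successful group gives an eigenvalue.* Let $l$ be successful and put $J=S(X_{e_l})$. The restriction of $\widehat X_{e_l}$ to $J$ is invertible. With
$$\mathcal K(v)=\big((\widehat X_{e_l})_{JJ}\big)^{-1}+\Lambda(v)_{JJ},$$
we have $\iota(X_{e_l},\Lambda(v))=n_+(\mathcal K(v))-|J_l|$.

Let $y$ be a unit eigenvector of $\sigma\Lambda(w)_{J_lJ_l}$ for the eigenvalue $\mu_l$. Set
$$\phi_j=y_j,\qquad\phi_{i(j)}=-\sigma\mu_l\theta_jy_j\qquad(j\in J_l).$$
By the first condition,
$$(\mathcal K(w)\phi)_j=O(\tau),\qquad(\mathcal K(w)\phi)_{i(j)}=\frac{y_j}{\overline{\theta_j}}\big(1-h_{i(j)}\mu_l|\theta_j|^2\big)+O(\tau).$$
Since $\|\phi\|\ge1$, the matrix $\mathcal K(w)$ has an eigenvalue of modulus at most $K\zeta$, where $K$ does not depend on $\zeta$. For $\zeta$ small, (3.6) gives
$$\iota\big(X_{e_l},\Lambda(w+\delta)\big)-\iota\big(X_{e_l},\Lambda(w-\delta)\big)\ge1 .$$

Apply (3.9) at $w+2\delta$ and at $w-2\delta$. As groups take the successful $e_l$, together with one group containing all other large entries. By monotonicity, the last group contributes a nonnegative amount to the difference. With (3.3), this shows that w.h.p. $\mathcal N_n[a,b]$ is at least the number of successful $l$.

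Finally, let $\omega_n=\sum_l\mathbf P(\mathcal E_l)$, so that $\omega_n\ge\kappa\Theta_n(x)$. The number of $\mathcal E_l$ that occur is a sum of independent indicators with mean $\omega_n$. The expected number that occur without success is $o(\omega_n)$. If $\omega_n\to\infty$, there are w.h.p. at least $\omega_n/2$ successes. If $\omega_n\to\omega\in(0,\infty)$ along a subsequence, there is a success with probability at least $1-e^{-\omega}-o(1)$.

This proves (ii). The last assertion of the theorem follows from (i) and (ii). ∎

### 3.5 Proof of Theorem 2.3

Let $\mathcal I\subset(\sqrt a,\sqrt b)$ be a compact interval whose interior contains the support of $w\mapsto f(w^2)$, $w>0$.

If $k\ge2$, the argument before (3.11) shows that a single sign $\sigma$ gives the value zero in (2.2) for both $D_{n,k-1}(a)$ and $D_{n,k-1}(b)$. By (3.6), there is then $\delta_0>0$ with the following property. For $v\in\mathcal I$, every principal submatrix of order at most $k-1$ of $\sigma\Lambda_{11}(v)$ or $-\sigma\Lambda_{22}(v)$ is at least $\delta_0I$.

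Fix $v\in\mathcal I$, include it among the points defining $\mathcal G$, and take $\varepsilon$ and $\tau$ small. Lemma 3.2 (ii) gives $\iota(X_e,\Lambda(v))=0$ in each of the following cases.

1. $|e|<k$.
2. $|e|=k$ and some entry of $e$ is not large. Here we take that entry as $P''$.
3. $|e|=k$ and $e$ is not connected under adjacency. Here $k\ge2$, and the submatrices on the rows and on the columns of $e$ are at least $(\delta_0-k\tau)I$.

Each position is adjacent to $O(N)$ others. So there are $O(N^{r+1})$ connected sets of $r$ positions, and
$$\mathbf E\,\#\{\text{connected sets of }r\text{ large entries}\}=O(Np^r). \tag{3.13}$$

Put $\Sigma(v)=\sum_{|e|=k}\iota(X_e,\Lambda(v))$. Its mean is $\Phi_{n,k}(v^2)$, which is $O(Np^k)$ by (3.13). By monotonicity this bound is uniform on $\mathcal I$.

The summands of $\Sigma(v)$ are bounded by $k$, and those belonging to disjoint sets are independent. Two overlapping connected sets have a connected union. Thus (3.13) gives
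$$\operatorname{Var}\Sigma(v)\le K\sum_{r=k}^{2k-1}Np^r=O(Np^k).$$
Since $Np^k\to\infty$, we obtain $\Sigma(v)=\Phi_{n,k}(v^2)+o_P(Np^k)$.

Now use (3.9) with the connected components of the large entries as groups. Components with fewer than $k$ entries contribute zero. Components with exactly $k$ entries contribute the same amount as in $\Sigma$. In a larger component, every entry and every connected $k$-subset lies in a connected $(k+1)$-subset. By (3.13), the larger components therefore contribute $O_P(Np^{k+1})$, both to (3.9) and to $\Sigma$.

Put $G_1(w)=\nu(Y,w)-\nu_n$ and $G_2(w)=\Phi_{n,k}(w^2)$. Together with (3.3), we have proved that
$$G_2(w-2\delta)-o_P(Np^k)\le G_1(w)\le G_2(w+2\delta)+o_P(Np^k) \tag{3.14}$$
for all fixed $w$ and $\delta>0$ with $w\pm2\delta\in\mathcal I$.

Both functions are nondecreasing. Applying (3.14) on a grid of mesh $\delta$ gives
$$\int|G_1-G_2|\,dw\le K\delta Np^k+o_P(Np^k)$$
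over any fixed compact interval in the interior of $\mathcal I$, with $K$ independent of the small number $\delta$. Integration by parts proves the theorem for continuously differentiable $f$. Both measures have mass $O_P(Np^k)$ on such an interval, so uniform approximation gives the result for continuous $f$.

It remains to derive (2.5). For fixed $w$ and $\delta$, all but $O(N)$ positions $(i,j)$ satisfy $|\Lambda_{ij}(w)|\le\kappa\delta$. The exceptional positions contribute $O(p)$ to $\Phi_{n,1}(w^2)$. For the others, (3.6) places the restriction of $\Lambda(w)$ to $\{i,j\}$ between the matrices $\operatorname{diag}(\Lambda_{ii},\Lambda_{jj})$ evaluated at $w-\delta$ and at $w+\delta$.

For such a diagonal matrix and a single entry $\theta\neq0$, the value of $\iota$ is
$$n_+\begin{pmatrix}\Lambda_{ii}&1/\bar\theta\\1/\theta&\Lambda_{jj}\end{pmatrix}-1 .$$
This equals $1$ if both diagonal entries are positive and $|\theta|^2\Lambda_{ii}\Lambda_{jj}>1$. It equals $-1$ if both are negative and $|\theta|^2\Lambda_{ii}\Lambda_{jj}\ge1$. Otherwise it is $0$. By Lemma A.4, its expectation for $\theta=\xi/\sqrt N$ is
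$$\frac pN\Big(\operatorname{sgn}(\Lambda_{ii})\,(\Lambda_{ii}\Lambda_{jj})_+^{\alpha/2}+o(1)\Big),$$
uniformly in $i$ and $j$. Summing over the positions shows that (3.14) holds for the nondecreasing function (2.5), with $3\delta$ in place of $2\delta$. The conclusion follows as before. ∎

### 3.6 Proof of Theorem 2.5

The entries of $\sqrt NZ$ in (3.2) are i.i.d. and centered, with variance $s_N^2\to0$. Put $\varepsilon_N=\max(s_N,N^{-1/2})$. Embed the real and imaginary parts of $\sqrt NZ$ in square i.i.d. matrices, independently of $W$, and apply Lemma A.3 with parameter $\varepsilon_N$.

With probability $1-O(N^{-2})$, this gives a matrix $P$, independent of $W$, such that
$$|S(P)|\le K\varepsilon_NN,\qquad\|Z-P\|\le Ks_N\varepsilon_N^{-1/2}\log(1/\varepsilon_N)\to0 .$$
In particular $\|Y-Y_P\|=o(1)$.

As in Section 3.4, a single sign $\sigma$ works at both $a'$ and $b'$. Fix $w\in(\sqrt{a'},\sqrt{b'})$. By hypothesis, the matrix $B$ in (3.12) is positive definite on $S(P)$ for large $n$. Hence (3.12) and Lemmas 3.1 and 3.2 give $\nu(Y_P,w)=\nu_n$ with probability $1-O(N^{-2})$.

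Apply this at one point of $(\sqrt{a'},\sqrt a)$ and at one point of $(\sqrt b,\sqrt{b'})$. The Borel–Cantelli lemma finishes the proof. ∎

## 4 An example

Let $T=I$, let $n/N=c\in(0,1)$ be fixed, and let $s\ge16/c^2$. We compare two signals.

- **Case 1:** $R=\sqrt{sN}\,(I_n,\ 0)$.
- **Case 2:** $R_{lj}=\sqrt s\,\exp(2\pi\mathrm i\,lj/N)$, for $1\le l\le n$ and $1\le j\le N$.

In both cases $N^{-1}RR^*=sI$. So $H=\delta_{(s,1)}$, and $F_n=F$ is the same distribution. Let $\lambda_-$ be its left edge. Define
$$\psi(\rho)=s(1-\rho)\Big(1-\frac c{s\rho}\Big)^2+(1-c)\Big(1-\frac c{s\rho}\Big)$$
and
$$\rho_k=\sup_{J\subset\mathbb Z,\ |J|\le k}\bigg\|\Big(\frac{\sin\pi c(j-j')}{\pi(j-j')}\Big)_{j,j'\in J}\bigg\|,$$
where the diagonal entries are $c$. In particular $\rho_1=c$ and $\rho_2=c+\pi^{-1}\sin\pi c$.

**Theorem 4.1.** *In this setting,*
$$\lambda_->\psi(\rho_1)=(1-c)(s-1)>\psi(\rho_2)>\cdots,\qquad \lim_{k\to\infty}\psi(\rho_k)=\psi(1)=(1-c)(1-c/s).$$
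*Under (b), $\liminf\lambda_{\min}(C_n)\ge\psi(1)$ almost surely in both cases. Under (b) and (e), the following limits hold in probability.*

*(i) In Case 1, $\lambda_{\min}(C_n)\to\psi(1)$ for every $2<\alpha<4$.*

*(ii) In Case 2, $\lambda_{\min}(C_n)\to\psi(\rho_k)$ if $2+\frac2{k+1}<\alpha<2+\frac2k$, for each $k\ge1$.*

*Proof.* Since $F$ is the LSD for Gaussian noise, it has mean $s+1$, and Weyl's inequality gives $\lambda_-\ge(\sqrt s-1-\sqrt c)^2>0$. Take $\mathcal O=(0,\lambda_-)$. On this interval $U=mI\succ0$, and the function
$$\rho(x)=\frac{1+cm(x)}{s\,m(x)}$$
is continuous and strictly decreasing.

Let $\Pi=R^*R/(sN)$, an orthogonal projection. Block inversion in (2.3) gives
$$V(x)=\frac{\Pi-\rho(x)I}{x(1+cm)\rho(x)}. \tag{4.1}$$
Equation (1.2) reads
$$s\rho=s-x(1+cm)^2+(1-c)(1+cm).$$
Since $(1+cm)^{-1}=1-c/(s\rho)$, this says that $x=\psi(\rho(x))$. It also gives $\rho(0+)>1$.

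Jensen's inequality gives $1/m(x)\le s+1-x$. Therefore
$$\lim_{x\uparrow\lambda_-}s\rho(x)\le s+1+c-\lambda_-<4\sqrt s\le cs .$$
So the range of $\rho$ contains $[c,1]$. On $[c,1]$ the function $\psi$ is thus strictly decreasing, with values in $\mathcal O$.

For $x<\psi(1)$, (4.1) gives $V(x)\prec0$, and Theorem 2.5 proves the almost sure bound. In Case 1, $\Pi$ has $n$ diagonal entries equal to one. So $D_{n,1}(x)\ge n$ for $\psi(1)<x<\lambda_-$, and Theorem 2.1 (ii) proves (i).

In Case 2, $\Pi$ is circulant. Its entry at cyclic distance $d\ge1$ has modulus at most $1/(2d)$. On any fixed finite pattern it converges, up to conjugation by a diagonal unitary matrix, to the sine kernel $\Pi^\infty$ in the definition of $\rho_k$.

Any sequence of sets of size at most $k$ has a subsequence that splits into translates of fixed patterns whose mutual distances diverge. Hence the supremum defining $\rho_k$ is attained, and
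$$\max_{|J|\le k}\|\Pi_{JJ}\|\to\rho_k. \tag{4.2}$$

The operator $\Pi^\infty$ is the projection in $\ell^2(\mathbb Z)$ onto the sequences whose Fourier transform is supported in a fixed proper arc. So $\rho_k\to1$. It has no finitely supported eigenvector, because a nonzero trigonometric polynomial cannot vanish on an arc.

Let $J$ attain $\rho_k$, with top eigenvector $y$. By the last observation, $(\Pi^\infty y)_j\ne0$ for some $j\notin J$. Adding this index strictly increases the norm, so $\rho_{k+1}>\rho_k$.

Now let $2+\frac2{k+1}<\alpha<2+\frac2k$. If $x<\psi(\rho_k)$, then (4.1) and (4.2) give $D_{n,k}(x)=0$ for large $n$. Thus $\Theta_n(x)=O(Np^{k+1})\to0$.

If $\psi(\rho_k)<x<\lambda_-$, disjoint translates of a maximizing pattern give $D_{n,k}(x)\ge\kappa N$. Thus $\Theta_n(x)\ge\kappa Np^k\to\infty$. Since $\nu_n=0$, Theorem 2.1 proves (ii). ∎

For $c=1/2$ the sine kernel vanishes at nonzero even distances, so $\rho_3=\frac12+\frac{\sqrt2}\pi$. Take also $s=64$. The description of the support in [14] gives $\lambda_-\approx49.7$, and Theorem 4.1 gives the following limits of $\lambda_{\min}(C_n)$. The values are computed from the formulas and rounded.

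| Tail index | $3<\alpha<4$ | $\frac83<\alpha<3$ | $\frac52<\alpha<\frac83$ | $\alpha\downarrow2$ |
|---|---|---|---|---|
| Case 1 | 0.496 | 0.496 | 0.496 | 0.496 |
| Case 2 | 31.5 | 11.90 | 3.63 | 0.496 |

Informally, a very large noise entry erases the observation in which it occurs. In Case 2, the number $\rho_k$ is the largest fraction of the signal energy in one direction that $k$ erasures can remove.

## A Appendix

The following known results were used above.

**Lemma A.1** (Brailovskaya and van Handel [11, Section 2.3.2]). *Let $\mathcal Z=\mathcal Z_0+\sum_l\mathcal Z_l$ be Hermitian of order $d\ge2$. Here $\mathcal Z_0$ is nonrandom, and the $\mathcal Z_l$ are independent, centered and Hermitian with $\|\mathcal Z_l\|\le r_0$. Put $s_0^2=\|\mathbf E(\mathcal Z-\mathcal Z_0)^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries of $\mathcal Z$.*

*Write the Gaussian matrix with the same mean and covariance as $\mathcal Z_0+\sum_rA_rg_r$, with Hermitian $A_r$ and independent real standard Gaussians $g_r$. Let $\mathcal Z_{\rm free}=\mathcal Z_0\otimes1+\sum_rA_r\otimes\mathsf s_r$, where $(\mathsf s_r)$ is a free standard semicircular family. Then $\|\mathcal Z_{\rm free}-\mathcal Z_0\otimes1\|\le2s_0$. For every $t\ge0$, with probability at least $1-2de^{-t}$, each eigenvalue of $\mathcal Z$ is within*
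$$K\big(v_0^{1/2}s_0^{1/2}(\log d)^{3/4}+v_0t^{1/2}+r_0^{1/3}s_0^{2/3}t^{2/3}+r_0t\big)$$
*of the spectrum of $\mathcal Z_{\rm free}$, where $K$ is universal.*

In all our applications $d=O(N)$, $s_0=O(1)$, $v_0=O(N^{-1/2})$ and $r_0=O(N^{-\gamma})$. Taking $t=\log^2N$ makes the distance $o(1)$ and the exceptional probability $O(N^{-2})$, uniformly in $\mathcal Z_0$.

**Lemma A.2** (Tropp [24]). *Let $B$ be Hermitian of order $d\ge2$ with zero diagonal, and let $S$ contain each index independently with probability $q$. Let $b_1$ be the largest modulus of an entry of $B$, and $b_2$ the largest Euclidean norm of a column. Then, with a universal $K$,*
$$\mathbf E\|B_{SS}\|\le K\big(b_1\log d+b_2\sqrt{q\log d}+q\|B\|\big).$$

**Lemma A.3** (Rebrova and Vershynin [21, Theorem 1.1]). *Let a real $d\times d$ matrix have i.i.d. centered entries of variance $s_0^2$, and let $0<\varepsilon\le1/6$. With probability at least $1-7e^{-\varepsilon d/12}$, one can set to zero a submatrix with at most $\varepsilon d$ rows and $\varepsilon d$ columns so that the resulting matrix has norm at most $Ks_0\varepsilon^{-1/2}\log(1/\varepsilon)\sqrt d$. The constant $K$ is universal.*

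**Lemma A.4** ([10, Theorem 1.5.2]). *Under (e), for every $y_0>0$,*
$$\frac{\mathbf P(|\xi|>yt)}{\mathbf P(|\xi|>t)}\to y^{-\alpha}\qquad(t\to\infty),$$
*uniformly in $y\ge y_0$. The same then holds with $\ge$ in the numerator.*
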